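\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{framed}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\numberwithin{equation}{section}

\title[A short convergence proof for DC programs]{A short convergence proof for a proximal-type algorithm for DC programs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Consider the minimization of $f=\varphi+g-h$ on $\R^n$, where $\varphi$ is continuously differentiable and $g,h$ are differentiable and convex. We give a short proof of the theorem of Wu, Dinh, Jiao, Kim and Zhu on the convergence and the rate of their boosted proximal point algorithm under the {\L}ojasiewicz inequality. The usual proof confines the iterates to a ball by induction, shows that their path has finite length, and then estimates its tails. We replace these steps by the monotonicity of one real sequence, built from a truncated distance to the limit point. An example shows that one exponent in the printed theorem must be corrected and that the exponents proved here are optimal.
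\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

Let $\varphi:\R^n\to\R$ be continuously differentiable, possibly nonconvex, and let $g,h:\R^n\to\R$ be differentiable and convex. This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\ \{f(x):=\varphi(x)+g(x)-h(x)\}.\tag{$P(\varphi,g,h)$}
\end{equation}
For convex $\varphi$ it is a DC program, that is, the minimization of a difference of convex functions.

Proximal methods for \eqref{problem} were studied by Maing\'e and Moudafi \cite{MM} and by An and Nam \cite{AN}. For smooth DC programs, Arag\'on Artacho {\it et al.} \cite{AFV} accelerated the DC algorithm with a linesearch along the direction of Fukushima and Mine \cite{FM}. Wu {\it et al.} \cite{WDJKZ} added such a linesearch to the method of \cite{AN}, obtaining the {\it boosted proximal point algorithm}. Their main result \cite[Theorem 3.2]{WDJKZ} says that, under the {\L}ojasiewicz inequality \cite{L}, a sequence of iterates with a limit point converges, at a rate governed by the {\L}ojasiewicz exponent. (They also study the inertial method of \cite{MM}, which is not treated here.)

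Results of this kind go back to Absil {\it et al.} \cite{AMA} and, for the rates, to Attouch and Bolte \cite{AB}; see also \cite{ABS,BMMN,SU}. The shortest earlier route known to us combines the argument of \cite{AMA} with that of Frankel {\it et al.} \cite[Theorem 5]{FGP}. It starts from a bound on the length of one step, valid only in a ball around the limit point, and then has four stages:
\begin{itemize}
\item[(i)] choose an index at which both the distance to the limit point and the gap in function values are small enough;
\item[(ii)] prove by induction, using partial sums of step lengths, that all later iterates stay in the ball;
\item[(iii)] deduce that the path has finite length, so that the sequence is Cauchy;
\item[(iv)] sum over the tails to bound the distance to the limit by a power of the gap.
\end{itemize}
The proofs in \cite{AFV,BMMN,WDJKZ} follow this pattern. Bolte {\it et al.} \cite{BST} avoid the induction by making the inequality uniform on the set of limit points. They assume a bounded sequence, which the theorem in question does not.

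In this paper, all four stages are replaced by one observation. For a limit point $x^*$ and suitable $C,\epsilon>0$, the sequence
\[
C\big(f(x^k)-f(x^*)\big)^{1-\kappa}-\min\{\|x^k-x^*\|,\epsilon\}
\]
is eventually nonincreasing, {\it whether or not the iterates are near $x^*$}. Here $\kappa$ is the {\L}ojasiewicz exponent. The sequence tends to zero along a subsequence, so it is eventually nonnegative. This is the bound sought in (iv), and it implies convergence. We have not seen this argument in the literature. The one-step bound and the recurrence for the function values are the classical ones of \cite{AMA,AB,FGP}, and we prove them in full.

One correction to the statement is unavoidable. For $\kappa>\frac12$, the bound on $\|x^k-x^*\|$ is printed in \cite[Theorem 3.2(c)]{WDJKZ} with the exponent $\frac{1}{2\kappa-1}$, and in that form it is false. We prove it with the exponent $\frac{1-\kappa}{2\kappa-1}$, which is what the argument in \cite{WDJKZ} yields and what appears in \cite{AFV,AB}. Every other assertion of the theorem is proved as stated or in a stronger form.

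Section~\ref{Sec:2} contains the definitions and the lemma on the truncated distance. The algorithm and its convergence theorem are in Section~\ref{Sec:3}. The example in Section~\ref{Sec:4} shows that the exponents are optimal, and Section~\ref{Sec:5} concludes.

\section{Preliminaries}\label{Sec:2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\B(x,r)$ for the closed ball with center $x$ and radius $r$. A {\it limit point} of a sequence is the limit of a subsequence. The gradient of a differentiable convex function $g$ on $\R^n$ is continuous \cite[Corollary 25.5.1]{R} and monotone, that is, $\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge0$ for all $x,y$.

\begin{definition}
A differentiable function $f:\R^n\to\R$ has the {\it {\L}ojasiewicz property with exponent} $\kappa\in[0,1)$ if every stationary point $x^*$ admits a constant $M>0$ such that
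\begin{equation}\label{loj}
|f(x)-f(x^*)|^{\kappa}\le M\|\nabla f(x)\|
\end{equation}
for all $x$ in a neighborhood of $x^*$.
\end{definition}

We use \eqref{loj} only where $f(x)>f(x^*)$, so the convention for $0^0$ plays no role.

The next lemma takes the place of stages (i)--(iv). Its hypothesis is a local form of the inequality familiar from Caristi's fixed point theorem \cite{C}. Note that it is imposed on the steps that {\it end} near $x^*$.

\begin{lemma}\label{lem}
Let $x^*$ be a limit point of $\{x^k\}\subset\R^n$, let $\{e_k\}$ be a nonincreasing real sequence with limit $0$, and let $\epsilon>0$. Suppose that, for all large $k$,
\[
\|x^{k+1}-x^*\|<\epsilon\quad\Longrightarrow\quad\|x^{k+1}-x^k\|\le e_k-e_{k+1}.
\]
Then $\|x^k-x^*\|\le e_k$ for all large $k$.
\end{lemma}

\begin{proof}
Put $u_k=\min\{\|x^k-x^*\|,\epsilon\}$. For all large $k$ we have
\[
u_k-u_{k+1}\le e_k-e_{k+1}.
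\]
Indeed, if $u_{k+1}=\epsilon$, the left side is at most $0$. Otherwise it is at most $\|x^{k+1}-x^k\|$ by the triangle inequality, and the hypothesis applies. Thus $e_k-u_k$ is eventually nonincreasing. It tends to $0$ along a subsequence, so $u_k\le e_k$ for large $k$. As soon as $e_k<\epsilon$, this is the claim.
\end{proof}

\section{The proximal-type algorithm with linesearch}\label{Sec:3}

We recall the method of \cite[Algorithm 3.1]{WDJKZ}.

\begin{framed}
\begin{algorithm}\label{alg}
Choose $x^0\in\R^n$, $\eta\in(0,1)$, $\alpha>0$ and $\{\lambda_k\}\subset(0,+\infty)$. For $k=0,1,2,\ldots$, perform two steps.

\smallskip
{\sc Step 1}. Let $y^k$ be the minimizer of the strongly convex function
\[
x\mapsto g(x)+\langle\nabla\varphi(x^k)-\nabla h(x^k),x-x^k\rangle+\frac{\lambda_k}{2}\|x-x^k\|^2,
\]
and put $d^k=y^k-x^k$. Stop if $d^k=0$.

\smallskip
{\sc Step 2}. Let $\eta_k$ be the largest $t\in\{\eta,\eta^2,\ldots\}$ satisfying
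\[
f(y^k+td^k)\le f(y^k)-\alpha t\|d^k\|^2,
\]
and put $x^{k+1}=y^k+\eta_kd^k$.
\end{algorithm}
\end{framed}

If the algorithm stops, we regard $\{x^k\}$ as constant from then on. The following basic properties correspond to \cite[Theorem 3.1]{WDJKZ}. We read them all from one formula for $\nabla f$.

\begin{theorem}\label{theo1}
Let $\nabla\varphi$ be Lipschitz continuous with constant $L_1$ on a convex set containing $\{x^k\}$ and $\{y^k\}$, and let $L_1+2\hat\lambda\le\lambda_k\le\bar\lambda$ with $\hat\lambda>0$.
\begin{itemize}
\item[{\bf (a)}] $f(y^k)\le f(x^k)-(\lambda_k-L_1)\|d^k\|^2$.
\item[{\bf (b)}] The step size $\eta_k$ exists whenever $\alpha<\lambda_k-L_1$.
\item[{\bf (c)}] If the algorithm stops, it does so at a stationary point of $f$. If it generates an infinite sequence with a limit point $x^*$, then $f(x^k)$ decreases strictly to $f(x^*)$, $d^k\to0$, and $\nabla f(x^*)=0$.
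\end{itemize}
\end{theorem}

\begin{proof}
The optimality condition in {\sc Step 1} is $\nabla\varphi(x^k)+\nabla g(y^k)-\nabla h(x^k)+\lambda_kd^k=0$. Subtracting it from $\nabla f(z)$ gives
\begin{equation}\label{id}
\begin{split}
\nabla f(z)={}&[\nabla\varphi(z)-\nabla\varphi(x^k)]+[\nabla g(z)-\nabla g(y^k)]\\
&+[\nabla h(x^k)-\nabla h(z)]-\lambda_kd^k.
\end{split}
\end{equation}
For $z$ on the segment $[x^k,y^k]$, the last two brackets have nonpositive inner product with $d^k$, by monotonicity. Hence
\[
\langle\nabla f(z),d^k\rangle\le-(\lambda_k-L_1)\|d^k\|^2\qquad\text{for all }z\in[x^k,y^k].
\]
The mean value theorem gives {\bf (a)}, and the case $z=y^k$ gives {\bf (b)}.

For {\bf (c)}, take $z=x^k$ in \eqref{id}:
\begin{equation}\label{grad}
\nabla f(x^k)=\nabla g(x^k)-\nabla g(y^k)-\lambda_kd^k.
\end{equation}
This vanishes if $d^k=0$. If the algorithm does not stop, {\bf (a)} and {\sc Step 2} give
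\begin{equation}\label{dec}
f(x^k)-f(x^{k+1})\ge2\hat\lambda\|d^k\|^2>0.
\end{equation}
So $f(x^k)$ decreases strictly, its limit is $f(x^*)$ by continuity, and $d^k\to0$. Passing to the limit in \eqref{grad} along a subsequence converging to $x^*$ yields $\nabla f(x^*)=0$.
\end{proof}

\begin{remark}
The condition in {\bf (b)} is the analogue of the one in \cite[Corollary 3.1]{AFV}. It is omitted in \cite{WDJKZ}, but some condition is needed. For $\varphi=h=0$ and $g=\frac12\|\cdot\|^2$ we have $f(y^k+td^k)-f(y^k)=(\frac12t^2-\lambda_kt)\|d^k\|^2$, so no step is accepted if $\alpha\ge\lambda_k$. The next theorem places no restriction on $\alpha$: it holds for every sequence that the algorithm generates.
\end{remark}

We now prove the main theorem.

\begin{theorem}\label{theo2}
In the setting of Theorem~\ref{theo1}, let $\nabla g$ be locally Lipschitz continuous and let $f$ have the {\L}ojasiewicz property with exponent $\kappa\in[0,1)$. Suppose that a sequence $\{x^k\}$ generated by Algorithm~\ref{alg} has a limit point $x^*$. Then $x^*$ is a stationary point of $f$ and $x^k\to x^*$. Moreover, with $r_k:=f(x^k)-f(x^*)$, the following hold.
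\begin{itemize}
\item[{\bf (a)}] If $\kappa\in[0,\frac12)$, the algorithm stops at $x^*$ after finitely many steps.
\item[{\bf (b)}] If $\kappa=\frac12$, the convergence is linear: for some $\zeta\in(0,1)$ we have $r_{k+1}\le\zeta r_k$ for all large $k$, and $\|x^k-x^*\|=O(\zeta^{k/2})$.
\item[{\bf (c)}] If $\kappa\in(\frac12,1)$, then
\[
\|x^k-x^*\|=O\big(k^{-\frac{1-\kappa}{2\kappa-1}}\big)\qquad\text{and}\qquad r_k=O\big(k^{-\frac{1}{2\kappa-1}}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{theo1}{\bf (c)}, $x^*$ is stationary, and nothing more is needed if the algorithm stops. Assume that it does not. Then $r_k>0$, $r_k\downarrow0$ and $d^k\to0$.

Choose $\epsilon>0$ such that, on $\B(x^*,2\epsilon)$, inequality \eqref{loj} holds and $\nabla g$ has a Lipschitz constant $L_2$. Put
\[
b=M(L_2+\bar\lambda),\qquad C=\frac{b}{(1-\kappa)\hat\lambda},\qquad e_k=Cr_k^{1-\kappa}.
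\]
Let $k$ be so large that $2\|d^k\|\le\epsilon$, and suppose that $\|x^{k+1}-x^*\|<\epsilon$. Then $x^k,y^k\in\B(x^*,2\epsilon)$, so \eqref{loj} and \eqref{grad} give
\begin{equation}\label{low}
r_k^{\kappa}\le b\|d^k\|.
\end{equation}
By the concavity of $t\mapsto t^{1-\kappa}$, followed by \eqref{dec} and \eqref{low},
\begin{equation}\label{step}
e_k-e_{k+1}\ge\frac{b}{\hat\lambda}\cdot\frac{r_k-r_{k+1}}{r_k^{\kappa}}\ge2\|d^k\|\ge\|x^{k+1}-x^k\|.
\end{equation}
Lemma~\ref{lem} therefore yields
\begin{equation}\label{dist}
\|x^k-x^*\|\le Cr_k^{1-\kappa}\qquad\text{for all large }k.
\end{equation}
Thus $x^k\to x^*$, and the rates for $x^k$ follow from those for $r_k$.

Since $x^k\to x^*$, inequality \eqref{low} holds for all large $k$. Inserting it into \eqref{dec}, and writing $c=2\hat\lambda/b^2$ and $q=2\kappa-1$, we get for these $k$
\begin{equation}\label{rec}
r_k>r_k-r_{k+1}\ge c\,r_k^{1+q}.
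\end{equation}

{\bf (a)} If $q<0$, then \eqref{rec} gives $1>c\,r_k^{q}\to+\infty$, which is absurd. So the algorithm stops.

{\bf (b)} If $q=0$, then \eqref{rec} gives $c<1$ and $r_{k+1}\le(1-c)r_k$.

{\bf (c)} If $q>0$, then the convexity of $t\mapsto t^{-q}$ and \eqref{rec} give
\[
r_{k+1}^{-q}-r_k^{-q}\ge q\,r_k^{-1-q}(r_k-r_{k+1})\ge qc.
\]
Hence $r_k^{-q}\ge qck/2$ for large $k$, that is, $r_k=O(k^{-1/q})$.
\end{proof}

\begin{remark}
In \cite{WDJKZ}, finite termination is asserted for $\kappa=0$ and linear convergence for $\kappa\in(0,\frac12]$. Both are contained in {\bf (a)} and {\bf (b)}. Finite termination of such descent methods for all $\kappa<\frac12$ is known from \cite[Theorem 5]{FGP} and \cite{BMMN}.

The proof above does not use the tail lengths $\mathcal R_k=\sum_{j\ge k}\|x^{j+1}-x^j\|$, through which \cite{WDJKZ} measures the rate of $\{x^k\}$. Their estimates follow as a corollary. Summing \eqref{step} gives $\mathcal R_k\le Cr_k^{1-\kappa}$ for large $k$. If $\kappa=\frac12$, then \eqref{low} gives $\mathcal R_k\le Cb(\mathcal R_k-\mathcal R_{k+1})$, so $\mathcal R_k$ also eventually contracts by a fixed factor at each step.
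\end{remark}

\section{An example}\label{Sec:4}

We show that neither exponent in Theorem~\ref{theo2}{\bf (c)} can be increased, for any $\kappa\in(\frac12,1)$. Here $n=1$, and iterates carry subscripts to distinguish indices from powers. Let
\[
p=\frac1{1-\kappa}>2,\qquad \varphi=h=0,\qquad f(x)=g(x)=\frac{|x|^p}{p}.
\]
Then $g'$ is locally Lipschitz continuous, $0$ is the only stationary point, and $f(x)^\kappa=p^{-\kappa}|f'(x)|$. Take $x_0=1$, $\lambda_k=1$ and $\alpha=\eta=\frac12$. The hypotheses of both theorems hold with $L_1=\hat\lambda=\frac14$ and $\bar\lambda=1$, and every linesearch succeeds by Theorem~\ref{theo1}{\bf (b)}.

If $x_k\in(0,1]$, the two steps of the algorithm read
\[
x_k=y_k+y_k^{p-1},\qquad x_{k+1}=y_k-\eta_ky_k^{p-1},
\]
with $0<y_k<x_k$ and $0<\eta_k\le\frac12$. Hence $y_k/2\le x_{k+1}<x_k$. So $\{x_k\}$ is positive and decreasing, and its limit is $0$ by Theorem~\ref{theo1}{\bf (c)}. Moreover, $x_k-x_{k+1}\le2y_k^{p-1}\le2^px_{k+1}^{p-1}$. By the convexity of $t\mapsto t^{2-p}$,
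\[
x_{k+1}^{2-p}-x_k^{2-p}\le(p-2)\,x_{k+1}^{1-p}(x_k-x_{k+1})\le(p-2)2^p=:D.
\]
Summing, and using $\frac1{p-2}=\frac{1-\kappa}{2\kappa-1}$, we obtain
\[
x_k\ge(1+Dk)^{-\frac{1-\kappa}{2\kappa-1}}\qquad\text{and}\qquad f(x_k)\ge\frac1p\,(1+Dk)^{-\frac1{2\kappa-1}}.
\]
In particular, for $f(x)=x^4/4$ and $\kappa=\frac34$ we have $x_k\ge(1+32k)^{-1/2}$. This rules out the bound $O(k^{-2})$ given by the printed form of \cite[Theorem 3.2(c)]{WDJKZ}.

\section{Conclusion}\label{Sec:5}

The convergence theorem for the boosted proximal point algorithm follows from the gradient formula \eqref{id}, the monotone sequence of Lemma~\ref{lem} and the scalar recurrence \eqref{rec}. Truncating the distance gives the bound \eqref{dist} directly, without first showing that the iterates stay near the limit point or form a Cauchy sequence. The resulting sublinear rates are optimal.

\end{document}
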